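\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\textsf{L}}
\newcommand{\cP}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\SAT}{\textsf{SAT}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\PSAT}{\textsc{Paired SAT}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\WS}{\mathcal{F}}
\newcommand{\som}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{QBF, Paired SAT and Client-Waiter games at degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2024, Oijid proved that \QBF, \PSAT\ and Client-Waiter games are \PSPACE-complete on instances of maximum degree $3$, $7$ and $35$ respectively, and that \QBF\ is polynomial at degree $2$. We determine the exact complexity of all three problems at maximum degree $2$: they are complete for \cL, \cP\ and \NP\ respectively. Our main result is that Client wins on a hypergraph of maximum degree $2$ if and only if it contains a certain kind of tree, and that deciding this is \NP-complete, even for linear hypergraphs of rank $4$. Hence Client-Waiter games are hard from the first nontrivial degree on, but their \PSPACE-hardness cannot be extended to that degree unless $\NP=\PSPACE$. At degree $2$, we also solve these games in linear time for rank $3$, and in time $3^k n^{O(1)}$ when $k$ hyperedges have size $2$. For \PSAT, we lower the degree needed for \PSPACE-completeness from $7$ to $3$, which is optimal unless $\cP=\PSPACE$.
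\end{abstract}

\section{Introduction}

The \emph{degree} of a variable in a CNF formula is the number of clauses containing it. Tovey~\cite{Tov84} located the degree at which \SAT\ becomes hard: it is polynomial for maximum degree $2$ and \NP-complete for maximum degree $3$. Johannsen~\cite{Joh04} later showed that the first case is complete for \cL, deterministic logarithmic space. We study the degree-two case of three \PSPACE-complete games.

Two of them are played on a CNF formula whose variables are divided between Satisfier (the \emph{existential} variables) and Falsifier (the \emph{universal} ones). Satisfier wins if the formula is true once all the variables have a value. In \QBF, the order of the variables is prescribed, and we write \QBF-$2$ for its restriction to maximum degree $2$. In \PSAT, introduced by Gledel, Oijid, Tavenas and Thomass\'e~\cite{GOTT24}, the variables are partitioned into pairs $(x,y)$, with $x$ existential and $y$ universal. In each round, Satisfier picks an unplayed pair and sets $x$, after which Falsifier sets $y$.

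The third is the Client-Waiter positional game, introduced by Beck~\cite{Bec02} under the name Chooser-Picker. It is played on a hypergraph $\hyp=(\som,\WS)$. In each round, Waiter offers two unclaimed vertices. Client claims one of them and the other goes to Waiter. If a single vertex is left at the end, it goes to Client. Client wins if he claims all the vertices of a hyperedge, and Waiter wins otherwise. The \emph{degree} of a vertex is the number of hyperedges containing it. The \emph{rank} of a hypergraph or formula is the largest size of a hyperedge or clause. A hypergraph is \emph{linear} if any two hyperedges share at most one vertex.

Csernenszky, Martin and Pluh\'ar~\cite{CMP11} proved that Client-Waiter games are \NP-hard. Gledel et al.~\cite{GOTT24} proved that they are \PSPACE-complete at rank $6$, by reducing \QBF\ to \PSAT\ and \PSAT\ to Client-Waiter games. Oijid~\cite{Oij24} bounded the degrees along this chain, and obtained \PSPACE-completeness for maximum degrees $3$, $7$ and $35$ respectively. His bounds for Maker-Breaker games have since been improved by Galliot~\cite{Gal25}. In the other direction, Oijid solved \QBF-$2$ in quadratic time by eliminating the variables from the last one to the first. This method needs a prescribed order, and to our knowledge the degree-two case of the two other games was open.

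In Section~\ref{sec:formulas}, we prove that \QBF-$2$ is \cL-complete and solvable in linear time, and that \PSAT\ is \cP-complete at maximum degree $2$ and \PSPACE-complete at maximum degree $3$. Section~\ref{sec:cw}, which can be read independently, contains our main result: deciding whether Client wins on a hypergraph of maximum degree $2$ is \NP-complete. Hardness holds at rank $4$, while rank $3$ and degree $2$ can be solved in linear time. Thus the bound $35$ drops to $2$ for \NP-hardness, and it cannot drop below $3$ for \PSPACE-hardness unless $\NP=\PSPACE$. We do not study the \PSPACE-hardness of Client-Waiter games at the intermediate degrees. Membership in \NP\ comes from a characterization of the winner, which also shows that at degree $2$ a greedy strategy is optimal for Waiter, although it is hard to predict whether it will win.

\section{Complexity of bounded degree formula games}\label{sec:formulas}

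Let $\varphi$ be a formula of maximum degree $2$. We delete the clauses that contain two opposite literals. As in~\cite{Joh04}, we view $\varphi$ as a multigraph whose nodes are the clauses. A variable that is positive in one clause and negative in another is an \emph{edge} between them. Every other variable, including one that occurs nowhere, is \emph{pure}. Giving a value to an edge satisfies exactly one of its two literals, and we say that the edge is \emph{directed} toward the clause containing that literal.

Consider the connected components formed by the existential edges. Such a component is a \emph{critical tree} if it has no cycle (two parallel edges form a cycle) and none of its clauses contains a pure existential variable. Satisfier can satisfy all the other components with values chosen in advance. Indeed, she gives her pure variables their satisfying value, directs one cycle cyclically in each component that has one, and extends outward from the satisfied clauses along a spanning forest. Only the critical trees therefore matter.

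If $x$ is an edge of a tree $T$, the two components of $T-x$ are called \emph{sides} of $T$. During a game, a subtree $U$ of a critical tree is \emph{exposed} if none of its clauses is satisfied and the unassigned existential variables occurring in its clauses are exactly the edges of $U$. Initially, every critical tree is exposed, and Falsifier wins if some subtree is exposed at the end. We will use two immediate facts.
\begin{enumerate}
\item[(F1)] If Satisfier sets an edge $x$ of an exposed tree $U$, the component of $U-x$ toward which $x$ is not directed is exposed. If she sets any other variable, $U$ stays exposed.
\item[(F2)] Let $Z$ be a set of clauses. If a universal variable is not an edge with both ends in $Z$, then one of its values satisfies no literal in the clauses of $Z$.
\end{enumerate}

\subsection{\QBF-2 is \cL-complete}

\begin{theorem}\label{thm:qbf}
A \QBF-$2$ formula is true if and only if every critical tree $T$ contains both ends of a universal edge $y$ such that all the edges on the path of $T$ between these ends are quantified after $y$. Deciding this is \cL-complete, and can be done in linear time on a word RAM.
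\end{theorem}

\begin{proof}
Suppose that each critical tree $T$ has such an edge $y$, and let $P$ be the corresponding path. Satisfier directs the edges of $T$ outside $P$ away from $P$. The value of $y$ satisfies one end of $P$ before any edge of $P$ is played, and she directs $P$ away from that end. All the clauses of $T$ are then satisfied.

Suppose that some critical tree $T$ has no such edge. Falsifier maintains an exposed subtree $U$ of $T$, which he updates by (F1). When a universal variable has to be set, it is not an edge with both ends in $U$, since all the edges of $U$ are quantified later. By (F2), he can keep $U$ exposed, so he wins.

A component has a cycle if and only if the ends of one of its edges remain connected when that edge is removed. The whole condition can thus be tested with undirected connectivity queries, which take logarithmic space~\cite{Rei08}. Hardness for \cL\ already holds without universal variables~\cite{Joh04}.

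For the time bound, find the critical trees by a graph search and scan the variables from last to first. For an edge of a critical tree, merge the classes of its ends. For a universal edge, test whether its ends are in the same class. The possible unions form a forest known in advance, and in this case a sequence of union and find operations takes linear time~\cite{GT85}.
\end{proof}

\subsection{\PSAT\ of degree 2 is \cP-complete}

In \PSAT, Satisfier can make Falsifier play any universal variable $y$, but she must first set the variable paired with it, which we call the \emph{key} of $y$. The key may be an edge of another critical tree, so the trees are no longer independent.

In this subsection, a \emph{forest} is a union of subtrees of pairwise distinct critical trees, and a \emph{part} of a forest is a union of some of its components. A forest $F$ is \emph{closed} if, for every universal edge with both ends in $F$, the key is an edge of $F$. Two subtrees of a tree meet in a subtree or not at all. Hence \emph{the intersection of two closed forests is a closed forest}.

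Let $\T$ be the forest of all the critical trees. If $T'$ is a side of a critical tree $T$, let $\T[T']$ be obtained from $\T$ by replacing $T$ with $T'$. We say that $T$ is \emph{fragile} if it has a side $T'$ that is contained in no closed part of $\T[T']$.

\begin{lemma}\label{lem:paired}
Falsifier wins an instance of \PSAT\ of maximum degree $2$ if and only if $\T$ has a nonempty closed part with no fragile tree.
\end{lemma}

\begin{proof}
Suppose first that such a part exists. Starting from it, Falsifier maintains a nonempty closed forest $F$ whose components are exposed subtrees of non-fragile trees. Suppose that Satisfier picks the pair $(x,y)$ and sets $x$. He updates $F$ as follows.
\begin{itemize}
\item If $x$ is not an edge of $F$, he keeps $F$.
\item Otherwise, $x$ lies in a component $U$ of $F$, contained in a critical tree $T$. Let $T'$ be the component of $T-x$ toward which $x$ is not directed. As $T$ is not fragile, some closed part $D$ of $\T[T']$ contains $T'$. He replaces $F$ with the closed forest $F\cap D$. Its components are $U\cap T'$, which is nonempty and exposed by (F1), and some of the other components of $F$.
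\end{itemize}
In both cases, $F$ is now closed and does not contain the edge $x$. So $y$ is not an edge with both ends in $F$, and by (F2) Falsifier can set $y$ while keeping all the components exposed. The invariant holds until the end, so he wins.

Suppose now that every nonempty closed part of $\T$ has a fragile tree. Let $D_1,\dots,D_r$ be the minimal nonempty closed parts of $\T$, where possibly $r=0$. They are pairwise disjoint, because their intersections are closed parts. In each $D_i$, choose a fragile tree $T_i$ and a side $T_i'$ witnessing its fragility. Let $F_0$ be obtained from $\T$ by replacing every $T_i$ with $T_i'$.

We claim that every closed part $D$ of $F_0$ is empty. If $D$ contained some $T_i'$, then $D\cap D_i$ would be a closed part of $\T[T_i']$ containing $T_i'$, which is impossible. So $D$ is a closed part of $\T$ containing no $T_i$. It then contains no $D_i$, and is therefore empty.

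Satisfier maintains a part $F$ of $F_0$, initially $F_0$ itself, together with a planned value for each existential variable that is not an edge of $F$. She only ever plays planned values. The planned values and the values already played will always satisfy every clause outside $F$. Initially, she achieves this by treating the non-critical components as above and directing the edges of $T_i$ outside $T_i'$ away from $T_i'$.

As long as $F$ is nonempty, it is not closed. So some universal edge $y$ has both ends in $F$ and a key $x$ with a planned value. She picks $(x,y)$ and gives $x$ this value. Whatever Falsifier does, $y$ satisfies a clause $C$ of $F$. She then plans to direct the component of $F$ containing $C$ away from $C$, and removes this component from $F$. From then on $y$ has an end outside $F$, so no pair is picked twice. When $F$ is empty, she plays the remaining pairs according to her plan and wins.
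\end{proof}

\begin{theorem}\label{thm:paired2}
\PSAT\ on formulas of maximum degree $2$ can be solved in quadratic time. It is \cP-complete under logarithmic-space reductions, even for formulas of rank $3$.
\end{theorem}

\begin{proof}
Given a forest $F$ and a component $U$ of $F$, consider the following procedure. Mark $U$. Whenever a universal edge has both ends in marked components, mark the component containing its key, or fail if the key is not an edge of $F$. If the procedure fails, no closed part of $F$ contains $U$. Otherwise, it returns the least such part. It takes linear time, since a universal edge only needs to be examined when one of its ends gets marked.

One call for each side of each critical tree identifies the fragile trees. One more call for each critical tree, with $F=\T$, decides the condition of Lemma~\ref{lem:paired}. The total time is quadratic.

For hardness, we reduce from the path system problem, which is \cP-complete~\cite{Coo74}. We are given a finite set $A$, two elements $s,t\in A$ and a list of rules $(a,b,c)\in A^3$. A set $B\subseteq A$ \emph{respects} the rule $(a,b,c)$ if $a,b\in B$ implies $c\in B$. The question is whether $t$ belongs to the least set that contains $s$ and respects all the rules. (Several sources $a$ are reduced to a single one by rules $(s,s,a)$.)

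Add the rule $(a,a,s)$ for each $a\in A$, and the rule $(t,t,\bot)$, where $\bot\notin A$. The answer is negative if and only if some nonempty subset of $A$ respects all the rules of the new list. Number these rules from $1$ to $m$. We describe the formula by its multigraph.
\begin{itemize}
\item For each $a\in A$, create a path $T_a$ of existential edges on the clauses
\[L_a^1,\dots,L_a^m,\ M_a^0,\dots,M_a^m,\ R_a^1,\dots,R_a^m,\]
in this order.
\item If the $i$th rule is $(a,b,c)$, join $L_a^i$ and $R_b^i$ by a universal edge. Its key is the edge $M_c^{i-1}M_c^i$ if $c\in A$, and a new variable occurring nowhere if $c=\bot$.
\item Pair each remaining existential edge with a new universal variable occurring nowhere.
\end{itemize}
The formula has rank at most $3$ and maximum degree $2$, and is computable in logarithmic space. Its critical trees are the paths $T_a$, and $\bigcup_{a\in B}T_a$ is closed if and only if $B$ respects all the rules.

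By Lemma~\ref{lem:paired}, it remains to check that a tree $T_a$ in a closed part $D$ is never fragile. Let $T'$ be a side of $T_a$. If $T'$ contains all the clauses $M_a^i$, then $D$ stays closed when $T_a$ is replaced with $T'$. Otherwise, $T'$ contains no clause $L_a^i$ or no clause $R_a^i$. In that case no universal edge has both ends in $T'$, so $T'$ alone is closed.
\end{proof}

\subsection{\PSAT\ of degree 3 is \PSPACE-complete}

The cycles of implications of Tovey~\cite{Tov84}, which Oijid~\cite{Oij24} applies to \QBF, can be applied directly to \PSAT. This closes the gap between Theorem~\ref{thm:paired2} and the bound $7$ of~\cite{Oij24}.

\begin{theorem}
\PSAT\ is \PSPACE-complete on formulas of rank $3$ and maximum degree $3$.
\end{theorem}

\begin{proof}
\PSAT\ is \PSPACE-complete on formulas of rank $3$~\cite{GOTT24}. For each variable $v$ with $d\ge1$ occurrences in such a formula, create existential variables $v_1,\dots,v_d$, each paired with a new universal variable occurring nowhere. Replace the $j$th occurrence of $v$ with $v_j$, keeping its sign, and add the binary clauses expressing $v\to v_1\to\dots\to v_d\to v$. Every variable now has degree at most $3$.

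If Satisfier wins the original instance, she first plays the original pairs and then gives each $v_j$ the value of $v$. If Falsifier wins it, he follows his strategy on the original pairs and plays arbitrarily on the others. At the end, either an implication is false, or all the copies are correct and one of the original clauses is false.
\end{proof}

\section{Complexity of degree-two Client-Waiter games}\label{sec:cw}

We regard each position as a hypergraph: after a round, we delete the hyperedges containing Waiter's vertex, and then remove the two claimed vertices from the board and from the remaining hyperedges. Hyperedges that become equal as sets are kept as distinct copies. Degrees never increase, and Client wins exactly when an empty hyperedge appears.

\subsection{A characterization of the winner}

Let $\hyp=(\som,\WS)$ have maximum degree at most $2$, and let $T\subseteq\WS$ be nonempty. A vertex is \emph{inner} for $T$ if it lies in two members of $T$, and \emph{private} for $T$ if it lies in exactly one. Let $\Gamma(T)$ be the multigraph with node set $T$ in which each inner vertex is an edge between the two members containing it. We call $T$ a \emph{trap} if $\Gamma(T)$ is a tree and each member of $T$ contains at most one private vertex.

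A trap with one member is a hyperedge of size at most $1$. Any other trap has at least two members of size at most $2$, namely its leaves. Traps extend to trees the paths called nunchakus by Galliot, Gravier and Sivignon~\cite{GGS22} in their study of Maker-Breaker games of rank $3$. The strategy below extends the known principle that Waiter may as well offer a hyperedge of size $2$ immediately~\cite{CMP09}.

\begin{theorem}\label{thm:trap}
Client wins on a hypergraph of maximum degree at most $2$ if and only if it contains a trap. If there is no trap, Waiter wins by always offering any two vertices of a smallest remaining hyperedge.
\end{theorem}

\begin{proof}
Suppose first that $T$ is a trap. Removing a private vertex leaves a trap. Removing an inner vertex splits $T$ into two traps with no common vertex. We show that Client can keep a trap through each round.
\begin{itemize}
\item Suppose that at most one offered vertex lies in a member of $T$. Client claims that vertex if there is one. No member of $T$ is deleted, so a trap remains. This also covers the case of a single last vertex.
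\item Suppose that Waiter offers $x$ and $y$, where $x$ is inner. Client claims $x$. One of the two resulting traps avoids $y$, and it survives.
\item Suppose that Waiter offers two private vertices $x\in e$ and $y\in f$, with $e,f\in T$. Then $e\neq f$. Let $z$ be the first edge on the path from $e$ to $f$ in $\Gamma(T)$, and let $T'$ be the component of $\Gamma(T)-z$ containing $e$. Client claims $x$. No member of $T'$ contains $y$, and $T'$ is now a trap, in which $z$ has replaced $x$ as the private vertex of $e$.
\end{itemize}
When no vertex is left, the remaining trap is an empty hyperedge, so Client wins.

Suppose now that $\hyp$ has no trap. If it has no hyperedge, Waiter has won. Otherwise, let $e$ be a smallest hyperedge. We have $|e|\ge2$. Waiter offers two vertices $x,y\in e$, and we may assume that Client claims $x$. It is enough to prove that the new position $\hyp'$ has no trap, as then no empty hyperedge ever appears. Note that $e$ is deleted, and that at most one other hyperedge contains $x$.

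If $|e|\ge3$, then all the hyperedges of $\hyp'$ have size at least $2$, and at most one has size exactly $2$. So $\hyp'$ has no trap.

If $e=\{x,y\}$, suppose that $\hyp'$ has a trap, and let $T$ be the corresponding family of hyperedges of $\hyp$. No member of $T$ contains $y$. If none contains $x$, then $T$ is a trap of $\hyp$. Otherwise, exactly one contains $x$. Then $T\cup\{e\}$ is a trap of $\hyp$, in which $e$ is a leaf with inner vertex $x$ and private vertex $y$. Both cases contradict our assumption.
\end{proof}

It was conjectured, following Beck, that Waiter wins whenever Breaker wins the Maker-Breaker game as second player on the same hypergraph (see~\cite{CMP09}). In that game, the players claim one vertex in turn and Maker tries to fill a hyperedge. Knox~\cite{Kno12} disproved the conjecture, but it holds at degree $2$.

\begin{corollary}
If Client wins on a hypergraph of maximum degree at most $2$, then Maker wins on it as first player.
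\end{corollary}

\begin{proof}
We use induction on the number of members of a trap. If there is only one, Maker wins in at most one move. Otherwise, she claims an inner vertex. This leaves two smaller traps with no common vertex, and Breaker's answer misses one of them.
\end{proof}

\subsection{Client-Waiter games of degree 2 are \NP-complete}

For a simple graph $G$, let $\hyp_G$ be the hypergraph whose vertices are the edges of $G$, with one hyperedge for each node of $G$, made of the edges at that node. Thus Client tries to claim all the edges at some node. The hypergraph $\hyp_G$ is linear, all its vertices have degree $2$, and its rank is the maximum degree of $G$. Its traps are the node sets $T$ that induce a tree in $G$ and in which every node has at most one neighbor outside $T$.

\begin{theorem}\label{thm:np}
Deciding whether Client wins on a hypergraph of maximum degree $2$ is \NP-complete. This holds even for linear hypergraphs of rank $4$ of the form $\hyp_G$, where $G$ is a planar graph of maximum degree $4$.
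\end{theorem}

\begin{proof}
By Theorem~\ref{thm:trap}, a trap is a certificate, so the problem is in \NP. For hardness, let $\varphi$ be a $3$-\SAT\ formula on $x_1,\dots,x_n$. By repeating literals, we may assume that each clause has exactly three occurrences of literals.

To make a node \emph{rigid} means to join it by one edge to a new copy of $K_4$. A \emph{stopper} at a node $v$ is a new rigid node adjacent to $v$. We construct $G$ as follows (see Figure~\ref{fig:gadgets}).
\begin{enumerate}
\item For each variable $x_i$, create two nodes $s_i$ and $t_i$. For each literal $\ell\in\{x_i,\neg x_i\}$, create a path $R_\ell$ of rigid nodes, with one node for each occurrence of $\ell$ and one additional node. Join its first node to $s_i$ and its last node to $t_i$. We call $R_\ell$ the \emph{route} of $\ell$.
\item Add the edges $t_is_{i+1}$ for $1\le i<n$, and stoppers at $s_1$ and $t_n$. The nodes $s_i$ and $t_i$, the routes and these two stoppers form the \emph{backbone}.
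\item For each clause, let $o_1,o_2,o_3$ be the route nodes of its three occurrences. Create a $4$-cycle $p\,w_1\,q\,w_2$, in which $w_1$ and $w_2$ are rigid, and join $p$ to $o_3$. For $j\in\{1,2\}$, create a node $m_j$ adjacent to $w_j$ and $o_j$. Add stoppers at $q$, $m_1$ and $m_2$.
\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.8,
 f/.style={circle,draw,fill=white,inner sep=1.8pt},
 r/.style={circle,draw,fill=black,inner sep=1.8pt}]
\node[f,label=above:$s_i$] (s) at (0,1.3) {};
\node[f,label=above:$t_i$] (t) at (4,1.3) {};
\node[r] (a1) at (1,2) {};
\node[r,label=above:$R_{x_i}$] (a2) at (2,2) {};
\node[r] (a3) at (3,2) {};
\node[r] (b1) at (1,.6) {};
\node[r,label=below:$R_{\neg x_i}$] (b2) at (2,.6) {};
\node[r] (b3) at (3,.6) {};
\draw (-.7,1.3)--(s)--(a1)--(a2)--(a3)--(t)--(4.7,1.3);
\draw (s)--(b1)--(b2)--(b3)--(t);
\begin{scope}[xshift=9.5cm]
\node[r,label=below:$o_1$] (o1) at (-2.2,0) {};
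\node[r,label=below:$o_3$] (o3) at (0,0) {};
\node[r,label=below:$o_2$] (o2) at (2.2,0) {};
\node[f,label=right:$p$] (p) at (0,.8) {};
\node[f,label=right:$q$] (q) at (0,2.2) {};
\node[r,label=above:$w_1$] (w1) at (-1,1.5) {};
\node[r,label=above:$w_2$] (w2) at (1,1.5) {};
\node[f,label=left:$m_1$] (m1) at (-2.2,1.5) {};
\node[f,label=right:$m_2$] (m2) at (2.2,1.5) {};
\node[r] (l1) at (-2.2,3) {};
\node[r] (l2) at (2.2,3) {};
\node[r] (l3) at (0,3) {};
\draw (p)--(w1)--(q)--(w2)--(p)--(o3);
\draw (o1)--(m1)--(l1) (o2)--(m2)--(l2) (q)--(l3) (m1)--(w1) (m2)--(w2);
\end{scope}
\end{tikzpicture}
\caption{A variable gadget and a clause gadget. Black nodes are rigid, and their copies of $K_4$ are not drawn.}
\label{fig:gadgets}
\end{figure}

The graph $G$ is simple, has maximum degree $4$, and has size linear in that of $\varphi$. De Berg and Khosravi~\cite{dBK12} proved that $3$-\SAT\ remains \NP-complete when each clause has only positive or only negative literals, and the incidence graph is drawn without crossings with the variables on a line, the positive clauses and their edges above it, and the negative ones below it. For such a formula, number the variables along the line, and draw each $R_{x_i}$ just above the line and each $R_{\neg x_i}$ just below. Each clause can be replaced with its gadget or with the mirror image of its gadget, so $G$ is planar. It remains to prove that $\varphi$ is satisfiable if and only if there is a trap.

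Suppose first that $\varphi$ has a satisfying assignment. Put in $T$ all the nodes $s_i$ and $t_i$, the two stoppers of the backbone, and the routes of the \emph{false} literals. These nodes induce a path. For each clause, extend $T$ as follows.
\begin{itemize}
\item For each $j\in\{1,2\}$ with $o_j\in T$, add $m_j$ and its stopper.
\item If $o_3\in T$, choose one $j\in\{1,2\}$ with $o_j\notin T$, which exists since the clause is satisfied. Add $p$, $w_j$, $q$, $m_j$ and the stoppers at $q$ and $m_j$.
\end{itemize}
Each addition is an induced tree with exactly one edge to the rest of $T$, so $T$ induces a tree. A rigid node of $T$ has all its neighbors in $T$ except the one in its $K_4$. Every other node of $T$ has degree $3$ and has two neighbors in $T$. So $T$ is a trap.

Conversely, let $T$ be a trap. It contains no node of a copy of $K_4$, since such a node would have two neighbors in $T$ within the copy, and they would form a triangle. This gives two rules: a rigid node of $T$ has all its neighbors outside its $K_4$ in $T$, and every other node of $T$ has at least two of its three neighbors in $T$.

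We first show that $T$ meets the backbone. Otherwise, it lies in a single clause gadget. If $w_j\in T$, then $p,q\in T$. As $o_3\notin T$, we also get $w_{3-j}\in T$, which closes a cycle. So $w_1,w_2\notin T$. Each of $p,q,m_1,m_2$ now has two neighbors outside $T$, and hence is not in $T$. The stoppers are then excluded by the first rule. So $T$ is empty, a contradiction.

If $T$ meets a route of the variable $x_i$, it contains that whole route together with $s_i$ and $t_i$. It cannot meet both routes, as they would form a cycle. By the second rule, it therefore contains the two neighbors of $s_i$ and $t_i$ that are not on the routes. Moreover, if $T$ contains $s_i$ or $t_i$, it meets a route of $x_i$, and if it contains a stopper of the backbone, it contains $s_1$ or $t_n$. It follows that $T$ meets the backbone in a path that uses exactly one route of each variable. Declare a literal false when its route is in $T$.

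Suppose that this assignment falsifies a clause. Then $o_1,o_2,o_3\in T$, so $m_1,m_2,p\in T$ by the first rule. The second rule at $p$ gives $w_j\in T$ for some $j$. The path $o_3\,p\,w_j\,m_j\,o_j$ then closes a cycle in $T$ with the backbone path, a contradiction. So $\varphi$ is satisfiable.
\end{proof}

\begin{corollary}
On hypergraphs of maximum degree $2$, Client-Waiter games are not \PSPACE-hard unless $\NP=\PSPACE$. On this class, Waiter has a polynomial-time strategy that wins whenever she can win, and Client has no such strategy unless $\cP=\NP$.
\end{corollary}

\begin{proof}
Only the last statement is not contained in Theorems~\ref{thm:trap} and~\ref{thm:np}. Playing such a strategy for Client against the strategy of Theorem~\ref{thm:trap} would determine the winner in polynomial time.
\end{proof}

\subsection{Tractable cases}

The degree in Theorem~\ref{thm:np} cannot be lowered, since at maximum degree $1$ the only traps are the hyperedges of size at most $1$. The reduction also uses hyperedges of size $4$ and many hyperedges of size $2$. We show that both are needed at degree $2$.

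\begin{theorem}\label{thm:algo}
Let $\hyp$ be a hypergraph of maximum degree at most $2$ and of total size $n$, with $k$ hyperedges of size $2$. The winner of the Client-Waiter game on $\hyp$ can be computed in time $3^kn^{O(1)}$, and in time $O(n)$ if $\hyp$ has rank at most $3$. Under the Exponential Time Hypothesis, it cannot be computed in time $2^{o(k)}n^{O(1)}$, even for rank $4$.
\end{theorem}

\begin{proof}
Under the Exponential Time Hypothesis, $3$-\SAT\ with $m$ clauses cannot be solved in time $2^{o(m)}$~\cite{IPZ01}. Apart from planarity, the proof of Theorem~\ref{thm:np} applies to every $3$-\SAT\ formula, and it gives $k\le n=O(m)$. This proves the lower bound.

For the algorithms, we may assume that all the hyperedges have size at least $2$, since Client wins otherwise. If two hyperedges share two vertices, neither lies in a trap: a trap containing both would have a cycle, and a trap containing only one would give it two private vertices. We delete all such hyperedges in linear time, and so assume that $\hyp$ is linear.

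If the rank is at most $3$, there is a trap if and only if two hyperedges of size $2$ lie in the same component of $\Gamma(\WS)$. Indeed, two leaves of a trap form such a pair. Conversely, a shortest path between such a pair is induced, and each of its members has at most one private vertex. This condition can be tested in linear time.

For arbitrary rank, we relax the notion of trap. An \emph{unfolded trap} is a finite tree whose nodes are labelled by hyperedges and whose edges are labelled by vertices, such that:
\begin{enumerate}
\item the ends of an edge labelled $x$ are labelled by the two distinct hyperedges containing $x$;
\item a node labelled $e$ has exactly $|e|-1$ incident edges, and they have distinct labels;
\item no hyperedge of size $2$ labels two nodes.
\end{enumerate}
In a minimal trap, each member has exactly one private vertex, since otherwise we could remove one branch at that member. So a minimal trap is an unfolded trap. Conversely, we claim that the labels of an unfolded trap $U$ with the fewest nodes are distinct and form a trap.

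Suppose that two nodes $\alpha\ne\beta$ have the same label $e$, and choose such a pair at maximum distance. By (3), $|e|\ge3$. Let $I_\alpha$ and $I_\beta$ be the sets of labels of the edges at $\alpha$ and at $\beta$ that are not on the path between them. Both have size $|e|-2\ge1$. They are disjoint, since otherwise, by (1), the neighbors of $\alpha$ and $\beta$ along a common label would have equal labels and be farther apart. Keep $\alpha$ with its branches off the path, attach to $\alpha$ one of the branches of $\beta$ off the path, and discard everything else. This is a smaller unfolded trap, a contradiction.

So the node labels are distinct. Suppose that the labels of two non-adjacent nodes $\alpha,\beta$ share a vertex $x$. As $x$ has degree $2$, it labels no edge of $U$. Delete the interior of the path from $\alpha$ to $\beta$, with all the branches attached to that interior, and join $\alpha$ to $\beta$ by an edge labelled $x$. This is again a smaller unfolded trap. Hence non-adjacent nodes have disjoint labels, and by linearity the labels of adjacent nodes share exactly one vertex. Together with (2), this proves the claim.

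We search for an unfolded trap by dynamic programming over subsets, in the manner of Dreyfus and Wagner~\cite{DW71}. For $x\in e$, an \emph{$(e,x)$-branch} is a rooted labelled tree satisfying (1)--(3), except that its root, labelled $e$, has $|e|-2$ incident edges, none labelled $x$. Let $B_h(e,x)$ be the collection of all sets $S$ such that some $(e,x)$-branch of height at most $h$ has $S$ as its set of node labels of size $2$.

If $|e|=2$, then $B_h(e,x)=\{\{e\}\}$. If $|e|\ge3$, then $B_0(e,x)=\emptyset$, and $S\in B_{h+1}(e,x)$ if and only if, for some $z\in e\setminus\{x\}$, the set $S$ is a disjoint union
\[
S=\bigsqcup_{y\in e\setminus\{x,z\}}S_y\qquad\text{with } S_y\in B_h(e_y,y).
\]
Here $e_y$ is the other hyperedge containing $y$, which is required to exist. We form these unions one vertex $y$ at a time, and each step runs through the $3^k$ ordered pairs of disjoint sets of hyperedges of size $2$.

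By the claim, heights up to $h=|\WS|$ suffice. An unfolded trap exists if and only if, for some vertex $x$ lying in two hyperedges $e$ and $f$, a set of $B_h(e,x)$ is disjoint from a set of $B_h(f,x)$. The total time is $3^kn^{O(1)}$.
\end{proof}

\end{document}
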